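# On the uniqueness of additive conditional independence and the additive partial correlation operator

Claude

*Autonomous unpublished manuscript*

## Summary

Additive conditional independence avoids high-dimensional smoothing because it depends only on bivariate distributions. We ask whether trivariate or higher marginals can give a better substitute for conditional independence, and show that they cannot. Consider any finite, nonnegative and symmetric measure of conditional dependence that obeys the chain rule, respects separation by a single variable, and has a zero set that is stable under mixing. If it is determined by marginals of any bounded dimension, or if it merely vanishes for one pair of dependent vectors, then it is a constant multiple of $-\log\det(I-\Theta\Theta^*)$, where $\Theta$ is the additive partial correlation operator. No additivity, Gaussianity or continuity is assumed. We also characterize additive and ordinary conditional independence among semigraphoids.

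*Some key words*: Additive conditional independence; Axiomatic characterization; Chain rule; Graphical model; Kernel generalized variance; Semigraphoid.

## 1. Introduction

We show that the additive partial correlation operator of Lee et al. (2016) is forced by the goal it was designed to meet: measuring conditional dependence from low-dimensional distributions alone.

An undirected graphical model for $X=(X_1,\ldots,X_p)$ omits the edge $(i,j)$ when $X_i$ and $X_j$ are independent given the other components. Checking this nonparametrically involves the whole $p$-dimensional law. Li et al. (2014) therefore introduced additive conditional independence, in which conditional expectation is replaced by projection onto additive functions. This relation satisfies the semigraphoid axioms (Pearl & Verma, 1987), and Lee et al. (2016) showed that it holds exactly when their operator $\Theta_{UV|W}$ vanishes. It can, however, miss interactions, and it can fail where conditional independence holds.

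In regression, additive models are the first level of a hierarchy that continues with two-way and three-way interactions, and probability distributions admit a similar hierarchy (Amari, 2001). One would expect additive conditional independence to be the first of a sequence of relations that use marginals of growing dimension and approach conditional independence. We prove that no such sequence exists if the basic rules of conditional mutual information are kept. Every measure that obeys these rules and is determined by marginals of bounded dimension is the same function of $\Theta_{UV|W}$, up to scale. The conclusion resembles the theorem of Marcinkiewicz (1939) that a polynomial cumulant generating function has degree at most two.

The function in question is known. It is the conditional, unregularized form of the kernel generalized variance of Bach & Jordan (2002, 2003); what is new is its uniqueness. Previous comparisons of the two kinds of conditional independence treat particular families, such as Gaussian copulas (Li et al., 2014) and binary models with linear conditional means (Tao et al., 2021). Loh & Wainwright (2013) recovered conditional independence by adding interactions whose order depends on the graph. Axiomatic treatments of information (Aczél et al., 1974; Csiszár, 2008; Fullwood, 2021) regard a vector as a single variable, which excludes additive measures from the outset. Vigneaux (2021) discusses a characterization of the log-determinant by a chain rule, but on Gaussian laws. Here the laws are arbitrary, and the reduction to second moments is part of the conclusion.

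The results are stated in §§ 3 and 4, and all proofs are in the Appendix.

## 2. Independence relations and information measures

### 2·1. Notation

A random vector is *regular* if each component takes finitely many values and every combination of values has positive probability. Except in § 3·3, all vectors are jointly regular. Imposing our conditions only on such vectors makes them weaker. Lower-case letters denote single variables, and $VW$ denotes the concatenation of $V$ and $W$. A *bit* takes the values $\pm1$, and is *fair* if its mean is zero.

Let $\mathscr L_W$ be the space of centred sums $\sum_j f_j(w_j)$, and let $\Pi_W$ be the $L_2$ projection onto it. To *generate* $u$ from $W$ by a kernel $\kappa$ is to draw $u$ with probabilities $\kappa(a\mid W)>0$, conditionally independently of all previously defined variables given $W$. This preserves regularity. The kernel is *additive* if every $\kappa(a\mid\cdot)$ lies in $\mathscr L_W$ up to a constant.

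### 2·2. The additive partial correlation operator

Put $\mathscr R_{U|W}=\{f-\Pi_Wf:f\in\mathscr L_U\}$. Additive conditional independence, $U\perp\!\!\!\perp_{\rm A}V\mid W$, means that $\mathscr R_{U|W}$ and $\mathscr R_{V|W}$ are orthogonal. We take $\Theta_{UV|W}$ to be the orthogonal projection from $\mathscr R_{V|W}$ to $\mathscr R_{U|W}$. When the reproducing kernel spaces of Lee et al. (2016) are dense, this is their operator, transported by the isometry $\Sigma_{UU|W}^{1/2}f\mapsto f-\Pi_Wf$ and its counterpart for $V$.

Choose an orthonormal basis of $\mathscr L_u$ for each component $u$ of $U$, and let $\Gamma_U$ be the covariance matrix of all these functions. Regularity makes it positive definite. Define

$$
M_{\rm A}(U;V\mid W)=-\frac12\log\det(I-\Theta_{UV|W}\Theta_{UV|W}^*)
=\frac12\log\frac{\det\Gamma_{UW}\det\Gamma_{VW}}{\det\Gamma_{UVW}\det\Gamma_W}.\tag{1}
$$

The second equality is the Schur complement formula, with $\det\Gamma_\emptyset=1$.

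### 2·3. Admissibility

The relations and measures below are defined for all triples of disjoint subvectors of all regular vectors. They depend only on the joint law of the triple, and not on the order of the components or the labels of their values. An empty conditioning vector is omitted.

**Definition 1.** *A relation $\perp_*$ is a semigraphoid if it is symmetric in its first two arguments and*

$$
U\perp_*VV'\mid W\iff U\perp_*V\mid W\ \text{ and }\ U\perp_*V'\mid VW.\tag{2}
$$

*An information measure is a function $M(U;V\mid W)\in[0,\infty)$ that is symmetric in $U$ and $V$ and satisfies the chain rule*

$$
M(U;VV'\mid W)=M(U;V\mid W)+M(U;V'\mid VW).\tag{3}
$$

The zero set of an information measure is a semigraphoid. Two assumptions connect such a relation with probability.

*Assumption* 1. If $U\perp\!\!\!\perp V\mid W$ and $W$ has at most one component, then $U\perp_*V\mid W$.

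*Assumption* 2. Let $P_0$ and $P_1$ be regular laws of $(u,V,W)$ with the same range and the same marginal for $(V,W)$, and let $u\perp_*V\mid W$ hold under $P_0$. Then, for $0<\lambda<1$, it holds under $(1-\lambda)P_0+\lambda P_1$ if and only if it holds under $P_1$.

Assumption 1 covers only cases in which conditioning is one-dimensional. Assumption 2 says that replacing $u$, on a random fraction of occasions, by the output of an irrelevant source neither creates nor removes relevance. It is a qualitative relative of the dilution axiom of Pomatto et al. (2023).

**Definition 2.** *A semigraphoid is admissible if it satisfies Assumptions 1 and 2. An information measure is admissible if its zero set is. A relation or measure has order $k$ if it takes the same value under any two regular laws whose marginals of dimension at most $k$ agree.*

**Proposition 1.** *Shannon's conditional mutual information $M_{\rm S}$ and the function $M_{\rm A}$ are admissible information measures, with zero sets $\perp\!\!\!\perp$ and $\perp\!\!\!\perp_{\rm A}$ respectively. The measure $M_{\rm A}$ has order two.*

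## 3. Characterization of the operator

### 3·1. Measures of finite order

Our main result is the following.

**Theorem 1.** *For an admissible information measure $M$, the following are equivalent:*

(i) *$M$ has order $k$ for some finite $k$;*

(ii) *$M(U;V)=0$ for at least one pair of vectors $U$ and $V$ that are not independent;*

(iii) *$M=cM_{\rm A}$ for a constant $c\geqslant0$.*

Thus an admissible measure either detects every departure from independence, however many variables it involves, or is a multiple of (1). In particular, a measure that overlooks a pure interaction of a hundred bits also overlooks a pure interaction of three. For graphs, the consequence is immediate.

**Corollary 1.** *If $M$ is a nonzero admissible information measure of finite order, then $\{(i,j):M(X_i;X_j\mid X_{-(i,j)})>0\}$ is the edge set of the additive semigraphoid model of $X$.*

### 3·2. Recovering the measure from its zeros

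The proof of Theorem 1 first shows that $M$ vanishes under additive conditional independence. It then uses the next result, which does not need Assumption 2.

**Theorem 2.** *If an information measure vanishes whenever $U\perp\!\!\!\perp_{\rm A}V\mid W$, then it equals $cM_{\rm A}$ for some $c\geqslant0$.*

Theorem 2 does not assume that the measure is a function of covariances, or that it is continuous or measurable. It supports the choice made by Lee et al. (2016) to rescale the additive conditional covariance operator: under the chain rule, only the singular values of the rescaled operator can matter. Their Hilbert–Schmidt criterion is the leading term of (1), since

$$
\|\Theta\|_{\rm HS}^2\leqslant2M_{\rm A}\leqslant\|\Theta\|_{\rm HS}^2/(1-\|\Theta\|^2).
$$

### 3·3. Continuous variables

Let $X$ now be a random vector in $\mathbb R^p$ whose law is equivalent to the product of its marginals. Quantize each component by nested finite partitions that generate the Borel sets, discarding null cells. The resulting vectors $X^{(n)}$ are regular. Let $C$ be the correlation operator on $\bigoplus_i\mathscr L_{X_i}$, given by $\langle f,Cg\rangle={\rm cov}(\sum_if_i,\sum_ig_i)$.

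**Corollary 2.** *Suppose that $C-I$ is Hilbert–Schmidt and $C$ has a bounded inverse. If $M$ is admissible and of finite order, then, with $c$ as in Theorem 1,*

$$
M(U^{(n)};V^{(n)}\mid W^{(n)})\to-\frac c2\log\det(I-\Theta_{UV|W}\Theta_{UV|W}^*),
$$

*where the determinant is a Fredholm determinant.*

## 4. Characterization of the two relations

Some uniqueness remains without a numerical measure. Fix the law of $W$. We say that $\perp_*$ *respects* a kernel $\kappa$ if $u\perp_*V\mid W$ whenever $(V,W)$ is regular and $u$ is then generated from $W$ by $\kappa$. This is the local Markov property for a node with parents $W$ and mechanism $\kappa$. Every admissible relation respects all additive kernels; see Lemma 1.

**Theorem 3.** *Let $\perp_*$ be an admissible semigraphoid that is not identically true.*

(a) *If it has order two, then it is additive conditional independence.*

(b) *If it respects one nonadditive kernel, for one law of $W$, then it is conditional independence.*

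By part (b), the failure of the Markov property for nonadditive mechanisms cannot be repaired selectively. Repairing it for one mechanism brings back conditional independence in full.

## 5. Role of the assumptions

Each of the following examples drops one requirement and is not a multiple of $M_{\rm A}$.

*Finite order.* The measures $M_{\rm S}$ and $M_{\rm S}+M_{\rm A}$ are admissible.

*Chain rule.* The function $\|\Theta_{UV|W}\|^2_{\rm HS}$ is symmetric, has order two and has an admissible zero set.

*Assumption* 1. The sum of $M_{\rm S}(u;v)$ over the components $u$ of $U$ and $v$ of $V$, ignoring $W$, is an information measure of order two that satisfies Assumption 2.

*Assumption* 2. Take an independent copy $X'$ of $X$, regard each $(X_i,X_i')$ as one variable, and evaluate $M_{\rm A}$. This gives an information measure of order two that satisfies Assumption 1. For two fair bits with correlation $\rho$ it equals $-\log(1-\rho^2)-\frac12\log(1-\rho^4)$.

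## 6. Concluding remarks

Under our conditions, additivity follows from the decision to work with marginals of bounded dimension. A method that includes interactions up to a fixed order may still be useful, but it must give up one of those conditions.

We have not classified the admissible measures of infinite order, and do not know whether they are all of the form $aM_{\rm S}+bM_{\rm A}$. Nor do we know whether the 'only if' half of Assumption 2 can be removed.

## Appendix

### A·1. Proof of Proposition 1

The chain rule for $M_{\rm A}$ follows from the second expression in (1), which also shows that its order is two. Nonnegativity and the zero set follow from the first expression. The corresponding facts for $M_{\rm S}$ are standard. If $W$ has at most one component, then $\Pi_W$ acts on centred functions as conditional expectation, which gives Assumption 1.

Finally, $u\perp\!\!\!\perp V\mid W$ says that each ${\rm pr}(u=a\mid V,W)$ is a function of $W$, while $u\perp\!\!\!\perp_{\rm A}V\mid W$ says that each is orthogonal to $\mathscr R_{V|W}$. For a fixed law of $(V,W)$ both conditions are linear, which gives Assumption 2. □

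### A·2. Linear structure of an admissible relation

In §§ A·2 and A·3, $\perp_*$ is an admissible semigraphoid. By (2), it is determined by its statements with a single variable on the left, and

$$
U\perp_*V\mid W,\quad U\perp_*Z\mid VW\quad\Longrightarrow\quad U\perp_*Z\mid W.\tag{A1}
$$

**Lemma 1.** *For each $(V,W)$ there is a linear space $\mathscr K(V\mid W)$ of functions of $(V,W)$, containing the constants and $\mathscr L_W$, such that $u\perp_*V\mid W$ if and only if ${\rm pr}(u=a\mid V,W)\in\mathscr K(V\mid W)$ for all $a$.*

*Proof.* Call $u$, or its kernel given $(V,W)$, null if $u\perp_*V\mid W$. By Assumption 2, every positive kernel on a line through two null kernels is null. The null kernels with a given range therefore form a convex set. Drawing lines through a relative interior point shows that every positive kernel in its affine hull is null.

By Assumption 1 and (2), a kernel that is constant or depends only on one component of $W$ is null. If $u$ is null and $u'$ is generated from $u$, then $u'\perp_*VW\mid u$, so $u'$ is null by (2) and (A1).

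Let $\mathscr K(V\mid W)$ be the affine hull of the functions $E(t\mid V,W)$ over null bits $t$. It contains zero, so it is linear, and it contains the constants and $\mathscr L_W$. A bit is null exactly when its conditional mean lies in this space.

Let $u$ have $m$ values, and put $g_a={\rm pr}(u=a\mid V,W)$. If $u$ is null, so is a bit generated from $u$ with mean $1(u=a)/2$. Hence $g_a\in\mathscr K(V\mid W)$.

Conversely, suppose that every $g_a$ lies in this space. Let $\mu$ be uniform on the range of $u$, let $\delta_a$ be the point mass at $a$, and fix a value $a_0$. A bit $t$ with conditional mean $g_a-1/m$ is null. Applying the kernel $\mu+t(\delta_a-\delta_{a_0})/(2m)$ to it shows that $\mu+(g_a-1/m)(\delta_a-\delta_{a_0})/(2m)$ is null. The kernel of $u$ is

$$
\mu+\sum_{a\ne a_0}(g_a-1/m)(\delta_a-\delta_{a_0}),
$$

which is an affine combination of these kernels and $\mu$. □

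Write $\mathscr K(V)$ when $W$ is empty. Applying (2) to a bit with conditional mean $\epsilon g$, for small $\epsilon$, gives

$$
g\in\mathscr K(VW)\iff g\in\mathscr K(V\mid W)\ \text{ and }\ E(g\mid W)\in\mathscr K(W).\tag{A2}
$$

If $V$ and $W$ are independent and $t$ is generated from $W$, then $tW\perp_*V$. Hence

$$
V\perp\!\!\!\perp W\ \Longrightarrow\ \mathscr K(V\mid W)\text{ contains all functions of }W,\ \text{ and }\ \mathscr K(W)\subseteq\mathscr K(VW).\tag{A3}
$$

Call $Z$ an *additive image* of $V$ if its components are generated one after another from $V$ by additive kernels. If a bit $t$ was generated from $V$ beforehand, Lemma 1 gives $z_j\perp_*tz_1\cdots z_{j-1}\mid V$ for every $j$, so $Z\perp_*t\mid V$. By (A1), every additive image satisfies

$$
g\in\mathscr K(V)\ \Longrightarrow\ E(g\mid Z)\in\mathscr K(Z).\tag{A4}
$$

### A·3. Reduction to parities

A *string* is a vector of independent fair bits, and $\pi(S)$ denotes the product of the components of $S$. The *degree* of a function of $V$ is the least $d$ for which it is a sum of functions of at most $d$ components each.

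**Lemma 2.** *Let $V=(v_1,\ldots,v_p)$ be regular.*

(a) *For any value $a$ of $V$ and all small $\epsilon>0$, there is a regular vector $Y$ of $p$ bits, independent of $V$, such that the bits $z_j$ generated with means $\epsilon1(v_j=a_j)+y_j/2$ form a string.*

(b) *If $h(V)$ has degree $d\geqslant1$, there are a string $S$ of length $d$, a regular vector $Y$ independent of $S$, and an additive image $\tilde V$ of $SY$ with the law of $V$, such that*

$$
E\{h(\tilde V)\mid S,Y\}=\gamma\,\pi(S)+\sum_{J\subsetneq\{1,\ldots,d\}}h_J(Y)\prod_{j\in J}s_j\tag{A5}
$$

*for some functions $h_J$ and a constant $\gamma\neq0$.*

(c) *From a string $S$ of length $d\geqslant 1$, two successive additive images produce a string $Z$ of length $d+1$ such that $E\{\pi(S)\mid Z\}$ and $E\{\pi(Z)\mid S\}$ are nonzero multiples of $\pi(Z)$ and $\pi(S)$, respectively.*

*Proof.* (a) The law of $Z$ is the image of the law of $Y$ under a mass-preserving linear map that is continuous in $\epsilon$. At $\epsilon=0$ this map multiplies the mean of $\prod_{j\in J}y_j$ by $2^{-|J|}$, so it is invertible and fixes the uniform law. For small $\epsilon$, the preimage of the uniform law is therefore a strictly positive law.

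(b) Let $\mu_j$ be uniform on the range of $v_j$. The analysis-of-variance decomposition of $h$ under $\bigotimes_j\mu_j$ has a nonzero term in exactly $d$ components, say the first $d$, and no term in more. Hence there are signed measures $\nu_1,\ldots,\nu_d$ of total mass zero such that $\int h\,{\rm d}\nu_1\cdots{\rm d}\nu_d$ is a nonzero constant $\gamma_0$. Scale them so that $|\nu_j|<\mu_j$ at every point. Let $Y$ have the range of $V$, and generate $\tilde v_j$ by the additive kernel

$$
(1-\eta)\delta_{y_j}+\eta\mu_j+\eta s_j\nu_j,
$$

omitting the last term for $j>d$. Then (A5) holds with $\gamma=\eta^d\gamma_0$. The map from the law of $Y$ to the law of $\tilde V$ is linear, preserves mass and tends to the identity as $\eta\to0$. For small $\eta$, the preimage of the law of $V$ is strictly positive.

(c) A noisy copy of a bit $s$ is a bit generated with mean $s/2$. First take noisy copies of $s_1,\ldots,s_{d-1}$, and generate a single four-valued variable $x=(x',x'')\in\{-1,1\}^2$ with probabilities $(1+x'x''s_d/2)/4$. Then take noisy copies of the $d-1$ new bits, of $x'$ and of $x''$. The resulting bits form a string, and the conditional means factorize as claimed. □

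Let ${\rm B}_d$ be the property that $\pi(S)\in\mathscr K(S)$ for a string of length $d$. It says that the relation is blind to a noisy parity of $d$ bits.

**Lemma 3.**

(a) *${\rm B}_d$ implies ${\rm B}_{d+1}$.*

(b) *Under ${\rm B}_d$, every $\mathscr K(V)$ contains all functions orthogonal to the functions of degree less than $d$. In particular, under ${\rm B}_1$ the relation is identically true.*

(c) *If $V$ has $p$ components and $\mathscr K(V)$ contains a nonzero centred function, then ${\rm B}_d$ holds for some $d\leqslant p$.*

(d) *If $U\perp_*V$ for some dependent $U$ and $V$, then ${\rm B}_d$ holds for some $d$.*

*Proof.* (a) Combine Lemma 2(c) with (A4).

(b) Suppose that $h$ is orthogonal to $\mathscr K(V)$ and has degree $e\geqslant d$. Apply Lemma 2(b). By ${\rm B}_e$, (A3) and (A4), the function $E\{\pi(S)\mid\tilde V\}$ lies in $\mathscr K(\tilde V)$. Its inner product with $h$ is $\gamma\ne0$, a contradiction. Thus every function orthogonal to $\mathscr K(V)$ has degree less than $d$, and taking orthogonal complements proves the claim. For $d=1$, all the spaces $\mathscr K(V\mid W)$ are then full, by (A2).

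(c) Let $g$ be such a function. Choose a minimal subvector $T$ of $V$ for which $f=E(g\mid T)\ne0$, and let $d$ be its length. Then $f\in\mathscr K(T)$ by (A2), and $f$ is orthogonal to all functions of $T$ of degree less than $d$. Choose $a$ with $f(a)\ne0$ and apply Lemma 2(a) to $T$. The mean of $f\prod_{j\in J}z_j$ is zero for every proper subset $J$, and is $\epsilon^df(a){\rm pr}(T=a)$ for the full set. Hence $E(f\mid Z)$ is a nonzero multiple of $\pi(Z)$. It lies in $\mathscr K(Z)$ by (A3) and (A4).

(d) Let $j$ be the least index for which $(u_1,\ldots,u_j)$ is not independent of $V$, and put $W=(u_1,\ldots,u_{j-1})$. Then $W\perp\!\!\!\perp V$ and $u_j\perp_*V\mid W$, but some $g={\rm pr}(u_j=a\mid V,W)$ is not a function of $W$. By Lemma 1, (A3) and (A2), the nonzero centred function $g-E(g\mid W)$ lies in $\mathscr K(VW)$. Now use (c). □

**Lemma 4.** *Under ${\rm B}_2$, the relation is either $\perp\!\!\!\perp_{\rm A}$ or identically true.*

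*Proof.* By Lemma 3(b), $\mathscr K(T)\supseteq\mathscr L_T^\perp$ for every $T$, the complement being taken among all functions of $T$. Lemma 1 and (A2) then give

$$
\mathscr K(V\mid W)\supseteq\mathscr L_W+\mathscr L_{VW}^\perp=\mathscr R_{V|W}^\perp .
$$

If equality always holds, the relation is $\perp\!\!\!\perp_{\rm A}$, by the description in § A·1.

Otherwise some $\mathscr K(V\mid W)$ contains a nonzero $g\in\mathscr R_{V|W}$. Since $E(g\mid W)\in\mathscr L_W^\perp\subseteq\mathscr K(W)$, (A2) gives $g\in\mathscr K(VW)$. As $g$ is a nonzero element of $\mathscr L_{VW}$, we have $E(g\mid v)\ne0$ for some component $v$ of $VW$. This function lies in $\mathscr K(v)$ by (A2), so ${\rm B}_1$ holds by Lemma 3(c). □

### A·4. Descent in the order of interaction

The next lemma is where finiteness of the measure rules out the intermediate orders. It uses conditionally independent copies, a device familiar from Zhang & Yeung (1998).

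**Lemma 5.** *For the zero set of an admissible information measure $M$, and for $b\geqslant2$, ${\rm B}_{2b-1}$ implies ${\rm B}_b$.*

*Proof.* Let $t$ be a fair bit. Given $t$, draw independent blocks $S_1,\ldots,S_N\in\{-1,1\}^b$ with probabilities $2^{-b}\{1+t\pi(S_l)/2\}$, and draw a noisy copy $t'$ of $t$. Assumption 1 gives $M(t';S_1\cdots S_N\mid t)=0$, so by (3),

$$
M(t';S_1\cdots S_N)\leqslant M(t';t)<\infty.\tag{A6}
$$

Fix $l\geqslant2$, put $T=S_1\cdots S_{l-1}$, and write $S_l=Hw$, where $H$ has $b-1$ components. Then $H$ is a string independent of $(t,T)$, and

$$
E(w\mid H,T)=\pi(H)E(t\mid T)/2.
$$

This function is orthogonal to every function of at most $2b-2$ components of $HT$. Indeed, if the chosen components omit a member of $H$, averaging over that member gives zero. Otherwise they include at most $b-1$ components of $T$, hence no complete block, and are jointly independent of $t$.

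Lemma 3(b) therefore gives $M(w;HT)=0$. Since also $M(H;T)=0$, we obtain $M(S_l;T)=0$. Consequently

$$
M(t';S_l\mid T)=M(t'T;S_l)\geqslant M(t';S_l)=M(t';S_1).
$$

Summing over $l$ and using (A6) gives $NM(t';S_1)\leqslant M(t';t)$ for every $N$. Thus $M(t';S_1)=0$. As $S_1$ is a string and $E(t'\mid S_1)=\pi(S_1)/4$, this is ${\rm B}_b$. □

### A·5. Proof of Theorem 2

Let $M$ vanish under additive conditional independence. By (3),

$$
U\perp\!\!\!\perp_{\rm A}V\mid Z\ \Longrightarrow\ M(U;V)\leqslant M(U;Z).\tag{A7}
$$

For a fair bit $z$, put $r(z\mid V)=\|\Pi_Vz\|^2<1$, so that $M_{\rm A}(z;V)=-\frac12\log\{1-r(z\mid V)\}$.

*Step* 1: *encoding a function by weak bits.* Let $f(X)$ be centred and let $\sigma>0$. For large $N$, put $\epsilon=(N\sigma^2+\|f\|^2)^{-1/2}$ and generate bits $Z=(z_1,\ldots,z_N)$ from $X$, each with mean $\epsilon f$. We say that $Z$ encodes $f$ with noise $\sigma^2$.

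These bits are fair. The errors $z_l-\epsilon f$ have squared norm $1-\epsilon^2\|f\|^2$, and are orthogonal to each other and to all functions of $X$. Hence

$$
\mathscr L_Z={\rm span}(f+\xi)\oplus\mathscr C,\qquad \xi=(N\epsilon)^{-1}\sum_lz_l-f,\qquad\|\xi\|^2=\sigma^2,
$$

where $\mathscr C$ is spanned by the differences $z_l-z_{l'}$. If several encodings are generated from $X$, all their terms $\xi$ and spaces $\mathscr C$ are orthogonal to one another and to the functions of $X$. The spaces $\mathscr C$ thus play no part in the projections below. Moreover, for any subvector $T$ of $X$ and the encodings that excludes $z_l$,

$$
r(z_l\mid T)\leqslant\|E(z_l\mid T)\|^2\leqslant\epsilon^2\|f\|^2,\tag{A8}
$$

which tends to zero as $N\to\infty$.

*Step* 2: *monotonicity.* We show that, for fair bits $z$ and $z'$,

$$
r(z\mid V)<r(z'\mid V')\ \Longrightarrow\ M(z;V)\leqslant M(z';V').\tag{A9}
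$$

The argument adapts the spiral in Piron's geometric lemma, used in the proof of Gleason's theorem by Cooke et al. (1985).

Denote the two values by $r<r'$. If $r=0$ then $M(z;V)=0$, so assume that $r>0$. Couple the pairs so that $z=z'$ and $V\perp\!\!\!\perp V'\mid z$. The vector $X=zVV'$ is regular. Put

$$
q=r^{-1}\Pi_Vz-z,\qquad q'=(r')^{-1}\Pi_{V'}z-z.
$$

Both are orthogonal to $z$, and $\|q\|^2=1/r-1>1/r'-1=\|q'\|^2$. They are linearly independent because the sum $\mathscr L_z+\mathscr L_V+\mathscr L_{V'}$ is direct. Also

$$
z-\Pi_Vz=r(\|q\|^2z-q),\qquad z-\Pi_{V'}z=r'(\|q'\|^2z-q').\tag{A10}
$$

Choose $\omega\in(0,1)$ with $\rho=\omega\|q\|/\|q'\|>1$, and let $\vartheta$ be the angle between $q'$ and $q$. In their plane, take $a_0=q',a_1,\ldots,a_m=\omega q$ with successive angles $\vartheta/m$ and successive length ratios $\rho^{1/m}$. Put $a_{m+1}=q$. For large $m$ we have $\rho^{1/m}\cos(\vartheta/m)>1$, and so

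$$
\tau_j=\langle a_j,a_{j+1}\rangle>\|a_j\|^2\quad(j=0,\ldots,m).
$$

Let $Z_j$ encode $z+a_j$ with noise $\tau_j-\|a_j\|^2$. The residual $z-\Pi_{Z_j}z$ equals $e_j/(1+\tau_j)$, where $e_j=\tau_jz-a_j-\xi_j$. There are three orthogonality relations.

- By (A10), $z-\Pi_{V'}z$ is orthogonal to $z+a_0+\xi_0$. Thus $z\perp\!\!\!\perp_{\rm A}Z_0\mid V'$.
- For $j<m$, $\langle e_j,z+a_{j+1}+\xi_{j+1}\rangle=\tau_j-\langle a_j,a_{j+1}\rangle=0$. Thus $z\perp\!\!\!\perp_{\rm A}Z_{j+1}\mid Z_j$.
- By (A10), $e_m=\omega(\|q\|^2z-q)-\xi_m$ is orthogonal to $\mathscr L_V$. Thus $z\perp\!\!\!\perp_{\rm A}V\mid Z_m$.

Now (A7) gives $M(z;V)\leqslant M(z;Z_m)\leqslant\cdots\leqslant M(z;Z_0)\leqslant M(z;V')$.

*Step* 3: *weakly dependent bits.* For $x>0$, let $\phi(x)$ be the value of $M$ for two positively correlated fair bits whose value of $M_{\rm A}$ is $x$. By (A9), $\phi$ is nondecreasing, and $M(z;V)=\phi\{M_{\rm A}(z;V)\}$ whenever $z$ is a fair bit and $M_{\rm A}(z;V)$ is a continuity point of $\phi$.

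Let $v$ and $w$ be independent fair bits, and generate $z$ with mean $\alpha v+\beta w$, where $\alpha,\beta>0$ and $\alpha+\beta<1$. Since $M(v;w)=0$,

$$
M(z;vw)=M(z;w)+M(v;zw),
$$

and the same identity holds for $M_{\rm A}$. Here $r(z\mid w)=\beta^2$ and $r(v\mid zw)=\alpha^2/(1-\beta^2)$, and these can be any small positive numbers. Thus $\phi(x+y)=\phi(x)+\phi(y)$ for all small $x,y>0$ such that $x$, $y$ and $x+y$ are continuity points.

There are only countably many discontinuities. Taking limits from the right, the right-continuous version of $\phi$ satisfies the same equation for all small $x,y>0$. A monotone solution is linear, so $\phi(x)=cx$ near zero for some $c\geqslant0$. Hence $D=M-cM_{\rm A}$ satisfies, for some $r_0>0$,

$$
D(z;V)=0\quad\text{whenever $z$ is a fair bit and }r(z\mid V)<r_0.\tag{A11}
$$

*Step* 4: *arbitrary vectors.* We use a second-moment form of the Hubbard–Stratonovich transformation (Hubbard, 1959), and accumulate information in weak increments as in Guo et al. (2005).

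Let $X=UV$, and let $\psi$ be the vector of basis functions with covariance matrix $\Gamma=\Gamma_X$. Choose $\lambda>\|\Gamma^{-1}\|$ and a matrix $F$ with $F^{\rm T}F=\lambda I-\Gamma^{-1}$. Encode each coordinate of $F\psi$ with noise one, and let $Z$ consist of all the resulting bits. The covariance matrix of $\psi-\Pi_Z\psi$ is

$$
\Gamma-\Gamma F^{\rm T}(F\Gamma F^{\rm T}+I)^{-1}F\Gamma=(\Gamma^{-1}+F^{\rm T}F)^{-1}=\lambda^{-1}I.
$$

Thus $U\perp\!\!\!\perp_{\rm A}V\mid Z$, and $D(U;V\mid Z)=0$.

Take the encodings long enough that the bound in (A8) is below $r_0$. The function $D$ is symmetric and obeys (3). For every subvector $T$ of $X$, (A11) therefore gives

$$
D(Z;T)=\sum_l\{D(z_l;Tz_1\cdots z_{l-1})-D(z_l;z_1\cdots z_{l-1})\}=0.
$$

Hence

$$
D(U;V)=D(U;V\mid Z)+D(Z;U)+D(Z;V)-D(Z;UV)=0.
$$

As $U$ and $V$ were arbitrary, $D(U;V\mid W)=D(U;VW)-D(U;W)=0$. □

### A·6. Proof of Theorem 1

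Suppose that (i) holds. Let $S$ be a string of length $k$, and generate $t$ with mean $\pi(S)/2$. Any $k$ components of $tS$ are independent, so $M(t;S)=0$ by Assumption 1 and the definition of order. This gives (ii).

Under (ii), Lemma 3(d) gives ${\rm B}_d$ for some $d$. If $d\geqslant3$, then $2(d-1)-1\geqslant d$, so Lemmas 3(a) and 5 give ${\rm B}_{d-1}$. By repetition, or by Lemma 3(a) if $d=1$, we reach ${\rm B}_2$. Lemma 4 shows that $M$ vanishes under additive conditional independence, and Theorem 2 gives (iii).

Finally, (iii) implies (i) by Proposition 1. □

### A·7. Proof of Corollary 2

Let $Q_n$ be the block-diagonal projection onto functions of the quantized components. It tends strongly to $I$ by martingale convergence. Hence $C_n=I+Q_n(C-I)Q_n$ satisfies $\|C_n-C\|_{\rm HS}\to0$. The operator $C_n$ is the direct sum of $\Gamma_{X^{(n)}}$ and an identity.

Up to isometries, $\Theta_{UV|W}=G_{UU}^{-1/2}G_{UV}G_{VV}^{-1/2}$, where $G$ is the Schur complement of the $W$ block of $C$. The same formula applied to $C_n$ gives the quantized operator, extended by zero. Since $C$ is positive and boundedly invertible, these operators converge to $\Theta_{UV|W}$ in Hilbert–Schmidt norm, and $\|\Theta_{UV|W}\|<1$. The claim follows from Theorem 1 and the continuity of the Fredholm determinant in trace norm. □

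### A·8. Proof of Theorem 3

(a) Let $S$ be a string of length two, and generate $t$ with mean $\pi(S)/2$. The three bits are pairwise independent, so order two and Assumption 1 imply ${\rm B}_2$. Apply Lemma 4.

(b) As in functional completeness arguments for logic gates, we build every mechanism from the given one. Let $\mathscr D(W)$ be the linear space of functions of $W$ that lie in $\mathscr K(V\mid W)$ for every regular extension $(V,W)$. By Lemma 1, a kernel is respected exactly when its coordinates lie in $\mathscr D(W)$. These spaces have three properties.

(D1) $\mathscr D(W)\subseteq\mathscr D(WW')$.

(D2) If the components of $Z$ are generated from $W$ by respected kernels and $g\in\mathscr D(Z)$, then $E(g\mid W)\in\mathscr D(W)$.

(D3) If $Y\perp\!\!\!\perp W$ and $g\in\mathscr D(WY)$, then $E(g\mid W)\in\mathscr D(W)$.

Property (D1) follows from (2). For (D2), start from any $(V,W)$, generate $Z$, and then generate a bit $t$ with mean $\epsilon g(Z)$. We have $Z\perp_*V\mid W$ and $t\perp_*VW\mid Z$, so $t\perp_*V\mid W$ by (2) and (A1). For (D3), take $Y$ independent of $(V,W)$ and argue in the same way from $Y\perp_*V\mid W$ and $t\perp_*V\mid WY$.

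Let ${\rm R}_d$ be the property that $\pi(S)\in\mathscr D(S)$ for a string of length $d$. By hypothesis, some $\mathscr D(W)$ contains a function $h$ of degree $d\geqslant2$. By Lemma 2(b) and (D2), the function (A5) lies in $\mathscr D(SY)$. This space is invariant under changing the sign of any $s_j$, so it contains $\pi(S)$. Now (D3) gives ${\rm R}_d$.

Lemma 2(c) and (D2) show that ${\rm R}_{e+1}$ implies ${\rm R}_e$, so ${\rm R}_2$ holds. Next, ${\rm R}_2$ and ${\rm R}_e$ imply ${\rm R}_{e+1}$. To see this, generate two bits with means $\frac12\prod_{j\leqslant e}s_j$ and $\frac12s_{e+1}$. They form a string, and (D1) and (D2) apply to their product. Thus ${\rm R}_e$ holds for every $e$.

We show by induction on the length $p$ of $W$ that $\mathscr D(W)$ contains every function of $W$. By (D1) and the induction hypothesis, it contains those of degree less than $p$. By Lemma 2(a), ${\rm R}_p$, (D2) and (D3), it contains $E\{\pi(Z)\mid W\}$, which is $\epsilon^p1(W=a)$ plus terms of lower degree. Since $a$ is arbitrary, the induction is complete. Conditional independence therefore implies $\perp_*$.

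Suppose that the converse fails. Then some $\mathscr K(V\mid W)$ contains a function $g$ that is not a function of $W$. By (A2), $g-E(g\mid W)\in\mathscr K(VW)$, so Lemma 3(c) gives ${\rm B}_e$ for some $e$. Generate $t$ and $t'$ from a string $S$ of length $e$, each with mean $\pi(S)/2$. Then $t\perp_*S$ and $t\perp_*t'\mid S$, so $t\perp_*t'$ by (A1). As $E(t\mid t')=t'/4$, property ${\rm B}_1$ holds. The relation is then identically true, contrary to assumption. □
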